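# Which Distributions Cooperate? A Square-Root Barrier for Learning Weighted Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning automata from labeled strings is known to be intractable under certain string distributions. We determine, in the agnostic setting, all the distributions under which it is tractable. Let $M$ be the number of strings needed to cover all but $\varepsilon$ of the probability mass. Assuming local pseudorandom generators with polynomial stretch, automata can be learned in polynomial time if and only if $M$ is polynomial, in which case a lookup table already succeeds. Under the usual conjecture on noisy sparse parities we prove a sharp form of this result: under every distribution, an efficient learner needs about $\sqrt M$ examples, even if it is designed for that distribution. Hankel matrix completion attains this exponent for all distributions generated by small probabilistic automata. For noise-free labels, we prove the same dichotomy for probabilistic automata. We also prove, unconditionally and for every distribution, that low-degree and sum-of-squares methods fail almost until the sample contains a repeated string.

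## 1 Introduction

Weighted automata are a standard representation of real-valued functions of sequences in language processing, speech recognition and biology. When the function to be learned is the distribution of the data, spectral methods learn it efficiently under a conditioning assumption [15]. Balle and Mohri [5] addressed the supervised problem, where strings come from one source and labels from another. They completed the missing entries of a Hankel matrix by convex optimization, extracted an automaton from the result, and bounded its generalization gap without assuming that an automaton produced the labels.

As they observed, the hardness results of Kearns and Valiant [16] mean that efficient learning requires a string distribution that "cooperates". This leaves two questions. Which distributions cooperate? And on a given distribution, can an efficient method do substantially better than matrix completion?

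Earlier lower bounds for automata concern particular distributions. Kearns and Valiant construct theirs from a cryptosystem. Daniely and Vardi [11] treat the uniform distribution, using local pseudorandom generators. For uniformly sampled tensors, Barak and Moitra [7] relate a square-root sample barrier to the refutation of random parity constraints. Positive results such as [8] restrict the target, for instance to a random automaton. None of these works excludes a rich class of distributions on which all automata are easy.

The usual routes to a general lower bound are blocked. Kharitonov [17] proved that Boolean formulas are hard under all nontrivial distributions, using targets that resist membership queries. Automata do not resist such queries [2]. One could instead embed noisy parity learning through a linear hash of the string. But the reduction must then invert the hash on an arbitrary distribution, and doing so by search costs as much as solving the parity problem.

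We answer both questions in terms of the effective support size $M$. Under a standard assumption, agnostic learning is possible in polynomial time exactly when $M$ is polynomial (Theorem 3). Thus the only cooperative distributions are those under which *every* function is easy. Under a sharper assumption, efficient learners need $M^{1/2-\delta}$ examples under every distribution (Theorem 2). The target has only $M^\delta$ states, so exhaustive search would need far fewer. The exponent $1/2$ is attained by Hankel matrix completion for all probabilistic automata (Theorem 1). Theorems 6 and 7 treat noise-free labels.

The lower bounds are the main contribution. They cut each string at positions determined by its own probability and let an automaton hash the pieces. String-dependent cuts come from the theory of randomness extraction [21] and from Tunstall coding [26], and the hashing of block sources from [9, 10]. Turning a learner into a distinguisher for a local generator follows [4, 11]. The upper bound combines the max-norm analysis of Srebro and Shraibman [25] with a basis drawn from the data. Splitting each example separately into a prefix and a suffix also appears in [6].

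Section 2 fixes notation. Section 3 describes the completion algorithm. Section 4 states the lower bounds for agnostic learning, and Section 5 those for noise-free labels. All proofs are in the appendices.

## 2 Preliminaries

Let $\Sigma$ be a fixed finite alphabet, $\lambda$ the empty string, and $\kappa=|\Sigma|+1$. Distributions are supported on $\Sigma^{\le L}$, with $L\ge2$. When we refer to positions $1,\dots,L$, shorter strings are padded with a blank symbol, so there are $\kappa$ possible letters. The prefix of length $t$ of $x$ is $x_{\le t}$. We identify $[N]$ with $\mathbb Z_N$.

### 2.1 Automata and Hankel Matrices

A weighted finite automaton (WFA) with $n$ states computes $f(x)=\boldsymbol\alpha^\top\mathbf A_{x_1}\cdots\mathbf A_{x_{|x|}}\boldsymbol\beta$, where $\mathbf A_a\in\mathbb R^{n\times n}$. Let $\mathcal W_n$ be the class of such functions with values in $[-1,1]$ on $\Sigma^*$. It contains the class $\mathcal A_n$ of $\pm1$-valued functions computed by deterministic automata (DFAs) with at most $n$ states.

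A DFA that reads padded strings and tracks the position yields one for unpadded strings with the same states. The output of a state is the value obtained by reading blanks to the end.

For $\mathcal P,\mathcal S\subseteq\Sigma^*$, a matrix $\mathbf H\in\mathbb R^{\mathcal P\times\mathcal S}$ is *Hankel* if $\mathbf H(u,v)$ depends only on $uv$. For $f\in\mathcal W_n$, the Hankel matrix $(f(uv))_{u,v}$ has rank at most $n$. The *max-norm* $\|\mathbf H\|_{\max}$ is the least $c$ such that $\mathbf H(u,v)=\langle\mathbf a_u,\mathbf b_v\rangle$ for vectors of squared norm at most $c$.

### 2.2 Learning under a Fixed Distribution

Examples $(x,y)\in\Sigma^{\le L}\times[-1,1]$ are drawn i.i.d., and $D$ denotes the law of $x$. As in [5], the loss of a hypothesis is $R(h)=\mathbb E|h(x)-y|$. Hypotheses take values in $[-1,1]$. For $\pm1$ labels, $R(h)=1-\mathbb E[h(x)y]$, so random guessing has loss $1$.

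A learner *agnostically learns* a class $\mathcal F$ under $D$ with accuracy $\varepsilon$ if its output $h_Z$ on a sample $Z$ satisfies
$$\mathbb E\,R(h_Z)\le\inf_{f\in\mathcal F}R(f)+\varepsilon$$
for every law of $y$ given $x$. In *noise-free* learning this is required only when $y=f(x)$ for some $f\in\mathcal F$.

In our lower bounds, a learner is a randomized circuit that receives a sample with $\pm1$ labels and a test string, and returns a prediction. Its size includes its inputs. The circuit may depend arbitrarily on $D$, and its hypothesis need not be an automaton.

The *effective support size* of $D$ is
$$M_\varepsilon(D)=\min\{|X|:D(X)\ge1-\varepsilon\}.$$

We call $D$ *$K$-decoupled* if there is a nonnegative function $\nu$ with $\sum_v\nu(v)\le1$ and
$$D(uv)\le K\,D(u\Sigma^*)\,\nu(v)\qquad\text{for all }u,v.$$
Any distribution generated by a probabilistic automaton with $K$ states is $K$-decoupled. Indeed, take $\nu$ to be the average of the distributions generated from its states.

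### 2.2.1 Example

Let $D$ consist of $L$ independent letters from a fixed law of entropy $H>0$ bits. Then $D$ is $(L+1)$-decoupled, and $M_\varepsilon(D)=2^{(H+o(1))L}$ for $L^{-O(1)}\le\varepsilon\le1/2$.

Consider DFAs with $2^{\delta HL}$ states, $\delta$ small, and inverse-polynomial accuracy. Exhaustive search needs $2^{(\delta H+o(1))L}$ examples, and a lookup table needs $2^{(H+o(1))L}$. Theorems 1 and 2 show that the best efficient learner needs $2^{(1/2\pm O(\delta))HL}$.

## 3 The Completion Algorithm

The algorithm takes a number of states $n$, a tolerance $\varepsilon$, $m_0$ unlabeled strings and $m$ labeled examples. It has two stages.

### 3.1 Choosing the Basis

Let $\mathcal P'$ be the set of prefixes of the unlabeled strings, and let $\mathcal P=\mathcal P'(\Sigma\cup\{\lambda\})$. Split each string as $x=u(x)v(x)$, where $u(x)$ is its longest prefix in $\mathcal P$. Let $\mathcal S$ consist of $\lambda$ and the suffixes $v(x_i)$ of the labeled strings.

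### 3.2 Completing the Matrix

Solve the following semidefinite program to within $\varepsilon$, over Hankel matrices $\mathbf H\in[-1,1]^{\mathcal P\times\mathcal S}$:
$$\min_{\|\mathbf H\|_{\max}\le\sqrt n}\ \frac1m\sum_{i=1}^m\bigl|\mathbf H(u(x_i),v(x_i))-y_i\bigr|.$$
Return $h(x)=\mathbf H(u(x),v(x))$ if $v(x)\in\mathcal S$, and $h(x)=0$ otherwise. This takes polynomial time. The function $h$ has polynomial support, so it is computed by a WFA of polynomial size.

**Theorem 1** *Let $D$ be $K$-decoupled, $\varepsilon\le1/2$, $M=M_\varepsilon(D)$ and $m_0=\lceil\sqrt{M/\varepsilon}\rceil$. The algorithm agnostically learns $\mathcal W_n$ under $D$ with accuracy $8\varepsilon$ from*
$$m=O\!\left(\frac{n\,(\kappa L+K\ln(1/\varepsilon))}{\varepsilon^{5/2}}\sqrt M\right)$$
*labeled examples.*

## 4 Lower Bounds for Every Distribution

We first state the computational assumptions. Fix an integer $k$, a predicate $\Phi:\{\pm1\}^k\to\{\pm1\}$ and $\rho\in(0,1]$. A *key* $s$ consists of $k$ uniformly random tables $s_j:[N]\to\{\pm1\}$. For $z\in[N]^k$, write
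$$\Phi_s(z)=\Phi(s_1(z_1),\dots,s_k(z_k)).$$

A *planted example* is a pair $(z,\xi\,\Phi_s(z))$, where $z$ is uniform and $\xi$ is an independent sign of mean $\rho$. All planted examples share one key. In a *null example*, the label is an independent uniform sign.

The triple $(k,\Phi,\rho)$ has *stretch* $\sigma$ if the following holds for every $b$ and all large $N$: no circuit of size $N^b$ distinguishes $\lfloor N^\sigma\rfloor$ planted examples from as many null examples with advantage above $1/2$.

**Assumption 1** *For every $\sigma$, some triple $(k,\Phi,\rho)$ has stretch $\sigma$.*

With $\rho=1$, this is the assumption on Goldreich's generator [13] used in [11], stated for circuits.

**Assumption 2** *For every $k\ge4$, the parity of $k$ bits with $\rho=1/2$ has stretch $k/2-1$.*

This is a weak form of the conjecture that noisy $k$-sparse parities are pseudorandom below $N^{k/2}$ equations [12, 1, 3], which is supported by sum-of-squares lower bounds [18]. It implies Assumption 1.

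Both assumptions are usually stated with one table and $k$ distinct indices. To obtain our versions, divide that table into $k$ parts and keep the constant fraction of examples whose $j$th index lies in part $j$.

We can now state the main results.

**Theorem 2** *Suppose Assumption 2 holds. For every $\delta\in(0,1/2)$ there is a constant $C$, and for every $b$ there is a constant $M_0$, with the following property. Let $D$ be any distribution on $\Sigma^{\le L}$, let $\varepsilon\in(0,1)$, and suppose*
$$M=M_\varepsilon(D)\ge\max\{M_0,(L/\varepsilon)^C\}.$$
*Then no learner of size $M^b$ agnostically learns $\mathcal A_{\lfloor M^\delta\rfloor}$ under $D$ with accuracy $\varepsilon/L^C$ from at most $M^{1/2-\delta}$ examples.*

The distribution need not be efficiently samplable, and the learner has time polynomial in $M$, far more than it needs to read its sample. Theorem 1 matches the exponent $1/2$ for every $\mathrm{poly}(L)$-decoupled distribution, up to the polynomial change of accuracy between the two statements.

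**Theorem 3** *Suppose Assumption 1 holds, and let $D_L$ be a distribution on $\Sigma^{\le L}$ for each $L$. The following are equivalent.*

1. *$\mathcal A_n$ is agnostically learnable under $D_L$ with accuracy $\varepsilon$ by learners of size $\mathrm{poly}(n,L,1/\varepsilon)$.*
2. *$\mathcal W_n$ is agnostically learnable under $D_L$ with accuracy $\varepsilon$ in time $\mathrm{poly}(n,L,1/\varepsilon)$.*
3. *$M_\varepsilon(D_L)\le\mathrm{poly}(L,1/\varepsilon)$.*

The analysis in [5] assumes $\Pr[|x|\ge t]\le\exp(-ct^{1+\eta})$ for constants $c,\eta>0$. This gives $M_\varepsilon=(1/\varepsilon)^{o(1)}$, so those distributions satisfy condition 3. Theorem 3 shows that a restriction of this kind is unavoidable for any efficient method with an excess-loss guarantee.

The proofs rest on two lemmas. The first finds, inside any distribution of large effective support, an event on which a small automaton produces a well-spread index tuple. The tuple retains almost all of the available entropy, and this is what makes the exponent sharp.

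**Lemma 4** *Let $N\ge2$ and suppose $(2\kappa LN)^k\le\varepsilon M_\varepsilon(D)$. There are a set $E$ with $D(E)\ge\varepsilon/(4L^k)$ and a map $z:\Sigma^{\le L}\to[N]^k$ such that*

- *$D(z(x)=a\mid E)\le2^{k+3}L^kN^{-k}$ for every $a\in[N]^k$;*
- *for every $\Phi$ and $s$, a DFA with at most $2^{k+1}NL$ states computes $\Phi_s(z(x))$ on $\Sigma^{\le L}$.*

The automaton need not recognize $E$. In the agnostic setting we can label the complement of $E$ with coin flips, so that it reveals nothing about the key.

The second lemma converts prediction on $E$ into a distinguisher. Since $z$ takes only $N^k$ values, a table of polynomial size suffices to invert it.

**Lemma 5** *Suppose $D(E)>0$ and $z:E\to[N]^k$ satisfies $D(z(x)=a\mid E)\le\Lambda N^{-k}$ for all $a$. Given a key $s$, label $x\in E$ by $\xi\,\Phi_s(z(x))$, and label other strings by signs drawn according to a rule independent of $s$. Suppose a learner of size $V$, using $m\ge1$ examples, achieves*
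$$\mathbb E[h_Z(x)y\mid x\in E]\ge\gamma>0$$
*for every key. Then a circuit of size $\mathrm{poly}(V,L,\Lambda,N^k,1/\gamma)$ distinguishes $O(\Lambda m/\gamma^2)$ planted examples from null examples with advantage above $1/2$.*

## 5 Noise-Free Labels

Without noise, the target must label the strings outside $E$ as well. Frequent strings can then act as membership queries, as in learning from simple examples [22]. The lower bound nevertheless holds for two broad families.

**Theorem 6** *Suppose Assumption 1 holds with $\rho=1$.*

1. *Let $D_L$ be generated by a probabilistic automaton with $\mathrm{poly}(L)$ states. Then $\mathcal A_n$ is learnable from noise-free examples by learners of size $\mathrm{poly}(n,L,1/\varepsilon)$ if and only if $M_\varepsilon(D_L)\le\mathrm{poly}(L,1/\varepsilon)$.*
2. *Suppose that, for each fixed $k$, the positions can be divided into $k$ intervals, on each of which two independent strings from $D_L$ agree with probability $L^{-\omega(1)}$. Then for every $b$ and all large $L$, no learner of size $L^b$ learns $\mathcal A_{L^3}$ from noise-free examples with accuracy $1-L^{-b}$.*

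The second part allows arbitrary long-range dependence. For example, it covers every source on $\Sigma^L$ in which no letter has conditional probability above $1-L^{-0.99}$ given the past.

For arbitrary distributions we prove an unconditional result. Define the *birthday number*
$$B=\Bigl(\sum_xD(x)^2\Bigr)^{-1/2},$$
which is the sample size at which repeated strings begin to appear.

Consider a layered automaton with $w$ states per layer and one initial state. An *edge* is a triple consisting of a position, a state and a letter. Each edge receives a uniformly random destination in the next layer and a uniformly random sign, all independently. Let $f(x)$ be the product of the signs along the path of the padded string $x$. Then $f$ is computed by a DFA with at most $2w(L+1)$ states.

Given strings $x_1,\dots,x_m$, an edge is *private* for $I\subseteq\{1,\dots,m\}$ if it lies on the path of $x_i$ for exactly one $i\in I$.

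**Theorem 7** *For every $\delta\in(0,1)$ and integer $T\ge1$ there is a width $w=(2\kappa LT)^{O(1/\delta^2)}$ with the following property. Let $D$ be any distribution on $\Sigma^{\le L}$, and draw $m\le B^{1-\delta}/w$ strings from it. With probability at least $1-2B^{-\delta/4}$ over the strings and the destinations, every set $I$ with $|I|\le T$ has at least $|I|$ private edges.*

The width does not depend on $m$, which may be exponential in $L$. The exponent is optimal for every distribution, since two copies of one string have no private edge.

Expansion of this kind gives limited independence [24] and sum-of-squares lower bounds [14, 23]. We regard $x_m$ as the test string.

**Corollary 8** *Under the hypotheses of Theorem 7:*

1. *Any predictor of $f(x_m)$ that is a polynomial of degree less than $T$ in the other labels has expected loss at least $1-2B^{-\delta/4}$. Its coefficients may depend arbitrarily on $D$ and on all the strings.*
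2. *Let $T\ge3L$. On the event of Theorem 7, for every $y\in\{\pm1\}^m$, the equations $f(x_i)=y_i$ in the unknown signs have a pseudo-expectation of degree $\lfloor T/3\rfloor$.*

The first part includes kernel ridge regression with any kernel. The second says that the sum-of-squares relaxation, even when given the transitions, fits the training labels together with either value of the test label.

## 6 Conclusion

Under standard assumptions, a distribution permits efficient agnostic learning of automata only when it permits memorization. Beyond that case, an efficient learner can at best reduce the sample size to about the square root of the effective support. Hankel matrix completion achieves this reduction for probabilistic automata.

Three questions remain open. For distributions that are not decoupled, we have not determined the optimal exponent between $1/2$ and $1$. We do not know whether the factor $L^C$ in the accuracy of Theorem 2 can be removed. Finally, for noise-free labels and fully arbitrary distributions, our bound covers only the restricted methods of Corollary 8.

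## A Norm and Generalization Tools

Below, $\omega_1,\omega_2,\dots$ are independent uniform signs, and $\widehat R$ is the empirical loss on $m$ examples.

**Lemma 9 (see [19])** *A matrix of rank at most $n$ with entries in $[-1,1]$ has max-norm at most $\sqrt n$.*

**Lemma 10 (Grothendieck's inequality; see [25])** *For any finite real array $(c_{uv})$,*
$$\sup_{\|\mathbf H\|_{\max}\le1}\sum_{u,v}c_{uv}\mathbf H(u,v)\le2\max_{a_u,b_v\in\{\pm1\}}\sum_{u,v}c_{uv}a_ub_v.$$

**Lemma 11 (see [20])** *For a class $\mathcal G$ of functions with values in $[-1,1]$,*
$$\mathbb E\sup_{g\in\mathcal G}\bigl(R(g)-\widehat R(g)\bigr)\le\frac2m\,\mathbb E\sup_{g\in\mathcal G}\sum_{i=1}^m\omega_ig(x_i).$$
*Also, $\mathbb E\max_{a\in A}\sum_i\omega_ia_i\le\sqrt{2t\ln|A|}$ for every nonempty $A\subseteq\{\pm1\}^t$.*

## B Proof of Theorem 1

Set $\theta=\varepsilon/M$ and $p=\ln(1/\varepsilon)/m_0$. Define
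$$\mathcal S_0=\{\lambda\}\cup\{v:\nu(v)\ge\theta/(Kp)\}.$$
This set is used only in the analysis. We have
$$|\mathcal P|\le\kappa(m_0L+1),\qquad|\mathcal S_0|\le1+K\ln(1/\varepsilon)\sqrt{M/\varepsilon}.\tag{1}$$

We first show that $\Pr[v(x)\notin\mathcal S_0]\le3\varepsilon$, over $x\sim D$ and the unlabeled strings. Strings with $D(x)<\theta$ have total mass at most $\varepsilon+M\theta=2\varepsilon$.

Fix any other string $x$. Its longest prefix $u$ with $D(u\Sigma^*)\ge p$, if there is one, is missing from $\mathcal P'$ with probability at most $e^{-pm_0}=\varepsilon$. Outside that event, every prefix of $x$ with probability at least $p$ lies in $\mathcal P'$.

If $v(x)\ne\lambda$, the maximality of $u(x)$ gives $u(x)\notin\mathcal P'$, so $D(u(x)\Sigma^*)<p$. Decoupling then yields $\theta\le D(x)\le Kp\,\nu(v(x))$. Hence $v(x)\in\mathcal S_0$, which proves the claim.

Now fix $\mathcal P$. Let $\mathcal G$ be the class of functions $x\mapsto\langle\mathbf a_{u(x)},\mathbf b_{v(x)}\rangle$ with values in $[-1,1]$, where all vectors have squared norm at most $\sqrt n$. This class does not depend on the labeled sample. It contains the output $h$, as one sees by setting $\mathbf b_v=0$ for $v\notin\mathcal S$.

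By Lemma 9, the Hankel matrix of any $f\in\mathcal W_n$ is feasible for the program. Thus $\widehat R(h)\le\widehat R(f)+\varepsilon$, and
$$\mathbb E\,R(h)-R(f)\le\varepsilon+\mathbb E\sup_{g\in\mathcal G}\bigl(R(g)-\widehat R(g)\bigr).$$

Apply Lemma 11 and split its sum in two. Each term with $v(x_i)\notin\mathcal S_0$ is at most $1$. By Lemma 10 and the second part of Lemma 11, the remaining terms have expected supremum at most
$$2\sqrt n\,\sqrt{2m(|\mathcal P|+|\mathcal S_0|)\ln2}.$$
Averaging over $\mathcal P$, the expected excess loss is at most
$$7\varepsilon+5\,\mathbb E\sqrt{n(|\mathcal P|+|\mathcal S_0|)/m}.$$
By (1), this is at most $8\varepsilon$ for the stated $m$. $\square$

## C Proofs of the Computational Lower Bounds

*Proof of Lemma 4.* Write $M=M_\varepsilon(D)$. Remove the $M-1$ most probable strings, and let $D'$ be $D$ conditioned on the rest. The remaining mass exceeds $\varepsilon$, and each remaining string has $D$-probability at most $1/M$. Therefore
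$$\max_xD'(x)\le(2\kappa LN)^{-k}.\tag{2}$$
We work with padded strings and write $D'(x_{\le t})$ for the probability of a prefix.

*Choosing the cuts.* Call $x$ *regular* if each of its letters has conditional probability at least $1/(2\kappa L)$ under $D'$, given the preceding letters. By a union bound over positions and letters, regular strings have mass at least $1/2$.

For regular $x$, put $t_0=0$. For $j=1,\dots,k$, let $t_j$ be the first $t$ such that
$$D'(x_{\le t})\le D'(x_{\le t_{j-1}})/N.$$
Minimality and regularity give $D'(x_{\le t_j})\ge D'(x_{\le t_{j-1}})/(2\kappa LN)$. Inductively, for $j\le k$, inequality (2) gives
$$D'(x_{\le t_{j-1}})/N\ge(2\kappa LN)^{-k}\ge D'(x),$$
so $t_j$ exists.

There are at most $L^k$ possible sequences of cuts. Fix a sequence shared by a set $E_0$ of regular strings with $D'(E_0)\ge1/(2L^k)$. For any string, call its restriction to $(t_{j-1},t_j]$ its $j$th *block*.

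*Hashing the blocks.* Choose independent uniform values $r_{t,a}\in\mathbb Z_N$ for all positions $t$ and letters $a$. Define
$$z_j(x)=\sum_{t_{j-1}<t\le t_j}r_{t,x_t}\pmod N.\tag{3}$$
For fixed $x$ and $x'$, we have $\Pr_r[z(x)=z(x')]=\prod_jc_j$. Here $c_j=1$ if their $j$th blocks agree, and $c_j=1/N$ otherwise.

Fix $x$ and draw $x'\sim D'$. Let $I_j$ indicate that the $j$th block of $x'$ has conditional probability at most $1/N$, given its earlier blocks. All $I_j$ equal $1$ when $x'\in E_0$. Only one value of the block agrees with $x$, so
$$\mathbb E[I_jc_j\mid\text{earlier blocks of }x']\le2/N.$$
Hence $\mathbb E\prod_jI_jc_j\le(2/N)^k$. Writing $\mu(a)=D'(E_0\cap z^{-1}(a))$ and summing over $x\in E_0$, we obtain
$$\mathbb E_r\sum_a\mu(a)^2\le D'(E_0)(2/N)^k.$$

Fix $r$ for which the sum is at most this bound. The values $a$ with $\mu(a)>2(2/N)^k$ then have total $\mu$-mass at most $D'(E_0)/2$. Remove their preimages from $E_0$ to obtain $E$.

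We have $D'(E)\ge1/(4L^k)$, and therefore $D(E)\ge\varepsilon/(4L^k)$. Since $D$ and $D'$ have the same conditional law on $E$,
$$D(z(x)=a\mid E)\le2(2/N)^k\cdot4L^k.$$

*The automaton.* A DFA computes $\Phi_s(z(x))$ by storing the position, the current partial sum in (3), and the signs $s_j(z_j)$ of completed blocks. This takes at most $2^kN(L+1)\le2^{k+1}NL$ states. $\square$

*Proof of Lemma 5.* We first describe a randomized test without regard to its cost. On receiving an example $(a,y)$, accept it with probability
$$N^kD(z(x)=a\mid E)/\Lambda.$$
If it is accepted, draw $x$ from $D$ conditioned on $E\cap z^{-1}(a)$, and output $(x,y)$.

Each example is accepted with probability $1/\Lambda$. In the planted case, the outputs are independent given the key and have exactly the law in the lemma, conditioned on $x\in E$. In the null case, their labels are independent uniform signs.

To generate a training example, flip a coin of bias $D(E)$. On heads, use the next accepted example. On tails, draw a string from $D$ conditioned on the complement of $E$, and label it by the given rule.

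One *run* trains the learner on $m$ such examples and records $h_Z(x)y$ on one further accepted example. Perform $J=\lceil25/\gamma^2\rceil$ runs with fresh data and coins. Answer "planted" if the average record exceeds $\gamma/2$.

The records lie in $[-1,1]$ and are independent given the key. Their mean is at least $\gamma$ in the planted case and zero in the null case. By Hoeffding's inequality, the test errs with probability at most $e^{-J\gamma^2/8}<0.05$ in each case.

The expected number of input examples consumed is at most $\Lambda J(m+1)$. Stopping after $100$ times this number adds at most $0.01$ to each error probability. The advantage remains above $1/2$.

It remains to obtain a circuit. Draw the following in advance:

- for each input index and each $a\in[N]^k$, an acceptance bit and, if the bit is $1$, a string from the appropriate conditional law;
- for each training slot, its coin and, on tails, a labeled string outside $E$;
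- the learner's random bits.

These data are independent of the input, so some fixed value of them preserves the advantage. Their length is polynomial in the stated parameters. Once they are hardwired, the test consists of table lookups, $J$ calls to the learner, and an average. $\square$

We use the two lemmas together as follows. Take $E$ and $z$ from Lemma 4, and give strings outside $E$ uniform labels. The DFA $\Phi_s\circ z$ has loss $1-\rho D(E)$. Any hypothesis $h$ has loss
$$1-D(E)\,\mathbb E[h(x)y\mid x\in E].$$
An agnostic learner with accuracy at most $\rho D(E)/2$ therefore satisfies Lemma 5 with $\gamma=\rho/2$. This proves the next lemma.

**Lemma 12** *Fix $(k,\Phi,\rho)$, and let $N\ge2$ satisfy $(2\kappa LN)^k\le\varepsilon M_\varepsilon(D)$. Suppose a learner of size $V$ agnostically learns $\mathcal A_{2^{k+1}NL}$ under $D$ with accuracy $\rho\varepsilon/(8L^k)$ from $m\ge1$ examples. Then a circuit of size $\mathrm{poly}(V,L^k,N^k)$ distinguishes $O(L^km)$ planted examples from null examples with advantage above $1/2$. The implied constants depend only on $k$, $\rho$ and $\kappa$.*

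*Proof of Theorem 2.* Take the parity predicate with $\rho=1/2$, and set
$$k=\lceil4/\delta\rceil,\qquad C=\lceil8k/\delta\rceil,\qquad N=\left\lfloor\frac{(\varepsilon M)^{1/k}}{2\kappa L}\right\rfloor.$$
Since $L/\varepsilon\le M^{1/C}$, we have $N\ge M^{1/k-1/C}/(4\kappa)$ for large $M$.

For large $M$ we also have $2^{k+1}NL\le2^kM^{1/k}\le\lfloor M^\delta\rfloor$. Moreover, $\varepsilon/L^C\le\varepsilon/(16L^k)$. A learner contradicting the theorem thus satisfies Lemma 12.

The resulting distinguisher has size polynomial in $M$, and hence in $N$, with degree depending only on $\delta$ and $b$. It uses $O(M^{1/2-\delta+k/C})$ examples. On the other hand,
$$N^{k/2-1}=\Omega\bigl(M^{1/2-1/k-k/(2C)}\bigr).$$
Since $1/k+3k/(2C)\le\delta/4+3\delta/16<\delta$, the distinguisher uses fewer than $N^{k/2-1}$ examples for large $M$. All constants are independent of $D$, $L$ and $\varepsilon$. This contradicts Assumption 2 once $M\ge M_0$. $\square$

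*Proof of Theorem 3.* Condition 2 implies condition 1 because $\mathcal A_n\subseteq\mathcal W_n$.

Suppose condition 3 holds. Predict a median of the observed labels on each sampled string, and zero elsewhere. This minimizes the empirical loss over all functions with values in $[-1,1]$. By Lemma 11, its expected excess loss is at most
$$\frac2m\,\mathbb E\sum_x\Bigl|\sum_{i:x_i=x}\omega_i\Bigr|\le2\sqrt{M_\varepsilon/m}+2\varepsilon.$$
The last step applies Cauchy–Schwarz on a set of $M_\varepsilon$ strings of mass at least $1-\varepsilon$, and the trivial bound elsewhere. Condition 2 follows.

Suppose condition 1 holds with learners of size at most $(nL/\varepsilon)^b$. Choose $(k,\Phi,\rho)$ with stretch $6b+2$. Given $L$ and $\varepsilon$, set
$$N=\max\{N_0,\lceil(L/\varepsilon)^k\rceil\},$$
where $N_0$ is a sufficiently large constant. Then $2^{k+1}NL\le N^3$, $L\le N$ and $8L^k/(\rho\varepsilon)\le N^2$. The learner required by Lemma 12 therefore exists, with size and sample size at most $N^{6b}$.

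If $(2\kappa LN)^k\le\varepsilon M_\varepsilon(D_L)$, that lemma gives a distinguisher of fixed polynomial size using at most $N^{6b+2}$ examples. This is impossible for large $N_0$. Hence $M_\varepsilon(D_L)<(2\kappa LN)^k/\varepsilon$, which is polynomial in $L$ and $1/\varepsilon$. $\square$

*Proof of Theorem 6.* *Part 1.* The lookup table proves sufficiency. For necessity, suppose there are learners of size $(nL/\varepsilon)^b$, and choose $(k,\Phi,1)$ with stretch $4b+2$. Let the source have $K$ states, and set
$$\Lambda=(\kappa K(L+1))^k/\varepsilon,\qquad N_1=\max\{N_0,\lceil\Lambda\rceil\},\qquad N=\kappa K(L+1)N_1,$$
where $N_0$ is a sufficiently large constant.

Call a string *common* if it has length at most $L$ and, from some state, is emitted as a prefix with probability greater than $1/N_1$. Common strings form a prefix-closed set of size at most $K(L+1)N_1$. A *token* is a string that is not common but whose proper prefixes are all common. There are at most $N$ tokens, which we number by elements of $[N]$.

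Each unpadded string factors uniquely into tokens followed by a common string. Let $E$ be the set of strings with at least $k$ tokens, and let $z(x)$ list the first $k$. At most $2N^k$ strings lie outside $E$.

Suppose $M_\varepsilon(D_L)>2N^k$, so that $D_L(E)>\varepsilon$. Whatever the past, any specified token of length at most $L$ is emitted next with probability at most $1/N_1$. Longer tokens never occur. Therefore
$$D_L(z(x)=a\mid E)\le N_1^{-k}/\varepsilon=\Lambda N^{-k}.$$

Label $x\in E$ by $\Phi_s(z(x))$, and all other strings by $+1$. A DFA computes this function by storing the current common string and the signs of at most $k$ completed tokens. It needs at most $2^{k+1}N\le N^2$ states.

Learning this DFA with accuracy $\varepsilon/2$ gives correlation at least $1/2$ on $E$. Since $L\le N$ and $2/\varepsilon\le N$, the learner has size at most $N^{4b}$. Lemma 5 gives a polynomial-size distinguisher using at most $N^{4b+2}$ examples, a contradiction. Thus $M_\varepsilon(D_L)\le2N^k=\mathrm{poly}(L,1/\varepsilon)$.

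*Part 2.* Choose $(k,\Phi,1)$ with stretch $3b+1$, and set $N=L$. Define $z$ by (3) on the $k$ given intervals, and let $\mu$ be the law of $z(x)$. Two strings that differ on every interval collide with probability $N^{-k}$. Hence
$$\mathbb E_r\sum_a\bigl(\mu(a)-N^{-k}\bigr)^2=\mathbb E_r\sum_a\mu(a)^2-N^{-k}\le L^{-\omega(1)}.$$
For large $L$, some choice of $r$ therefore gives $\mu(a)\le2N^{-k}$ for every $a$.

The function $\Phi_s\circ z$ has a DFA with at most $2^{k+1}L^2\le L^3$ states. Apply Lemma 5 with $E=\Sigma^{\le L}$, $\Lambda=2$ and $\gamma=L^{-b}$. A learner as in the statement would give a polynomial-size distinguisher using $O(L^{3b})$ examples, a contradiction. $\square$

## D Proof of Theorem 7

Set
$$\alpha=\delta/4,\qquad N=\lceil(2\kappa LT)^{1/\alpha}\rceil,\qquad w=\lceil2L^2N^{2+1/\alpha}\rceil.$$
Define $p$ by $1/p=1/2+\alpha$. Let $Q(x)=D(x)^p/\|D\|_p^p$, a probability distribution on padded strings. By definition and by interpolation between $\ell_1$ and $\ell_2$,
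$$D(x)=\|D\|_p\,Q(x)^{1/2+\alpha},\qquad\|D\|_p\le B^{-(1-2\alpha)}.\tag{4}$$

We parse strings according to $Q$. For a prefix $u$ of positive probability with $|u|<L$, let $Q(v\mid u)$ be the probability that $v$ comes next. Call $v$ *likely after $u$* if $Q(v\mid u)>1/N$. Fewer than $N$ words of any one length are likely.

A *phrase after $u$* is a nonempty word $v$ with $Q(v\mid u)>0$ such that all its proper prefixes are likely, and either $v$ is not likely or $|uv|=L$. A phrase that is not likely is *full*.

There are at most $\kappa NL$ phrases after $u$, and their conditional probabilities sum to $1$. Each string in the support parses uniquely into phrases, and all but possibly the last are full.

A phrase $v$ after $u$ is *clean* if, for every $\ell<|v|$, distinct likely words $v'$ of length $\ell$ take $uv'$ to distinct states. Otherwise it is *dirty*. Distinct clean phrases after the same prefix have distinct last edges. Indeed, a common last edge would force equal lengths, equal last letters and, by cleanness, equal preceding words.

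Let $d(x)$ be the number of dirty phrases of $x$.

**Lemma 13** *For every $x$ in the support, $\mathbb E\,N^{d(x)/\alpha}\le2$, where the expectation is over the destinations.*

*Proof.* Consider a phrase $v$ after $u$, and condition on the destinations at positions up to $|u|$. Reveal the subsequent layers in order. Until the first collision, distinct likely words of equal length use distinct last edges, so each pair collides with probability $1/w$. The phrase is therefore dirty with conditional probability at most $LN^2/w$.

Whether it is dirty is determined before the next phrase begins. There are at most $L$ phrases, so
$$\mathbb E\,N^{d(x)/\alpha}\le\bigl(1+LN^{2+1/\alpha}/w\bigr)^L\le\bigl(1+1/(2L)\bigr)^L\le2.\qquad\square$$

Now fix the destinations and a set $G$ of at most $TL$ edges. Call a phrase *old* if it is full, clean, and has its last edge in $G$. Give old phrases weight $N^{1/2}$ and all others weight $N^{-1/2}$. Let $W_G(x)$ be the product of the weights of the phrases of $x$.

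**Lemma 14** *For all destinations and every such $G$, $\mathbb E_{x\sim D}W_G(x)\le B^{-(1-2\alpha)}$.*

*Proof.* Fix a prefix $u$, and sum $Q(v\mid u)^{1/2+\alpha}$ times the weight of $v$ over all phrases after $u$.

At most $TL$ phrases are old, since their last edges are distinct. Each is full and so contributes at most $N^{-\alpha}$. By concavity, the other phrases together contribute at most
$$N^{-1/2}(\kappa NL)^{1/2-\alpha}\le\kappa LN^{-\alpha}.$$
The sum is therefore at most $2\kappa LTN^{-\alpha}\le1$.

Induction from the leaves of the parsing tree gives $\sum_xQ(x)^{1/2+\alpha}W_G(x)\le1$. Now apply (4). $\square$

*Proof of Theorem 7.* Since $w\ge2N$, we have $m\le B^{1-4\alpha}/(2N)$. By Lemma 13 and Markov's inequality, all sampled strings satisfy
$$N^{d(x_i)}\le B^{2\alpha},\tag{5}$$
except with probability at most $2m/B^2\le1/B$.

For an ordered tuple $(i_1,\dots,i_t)$ of distinct indices with $t\le T$, let $G_j$ be the set of edges used by its first $j-1$ strings. Define its *score* to be $\prod_{j=1}^tW_{G_j}(x_{i_j})$. Applying Lemma 14 successively, its expected score is at most $B^{-(1-2\alpha)t}$.

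By Markov's inequality and a union bound, the probability that some tuple of length $t\le T$ has score at least $(NB^\alpha)^{-t}$ is at most
$$\sum_{t\ge1}\bigl(mNB^{-(1-3\alpha)}\bigr)^t\le\sum_{t\ge1}\bigl(B^{-\alpha}/2\bigr)^t\le B^{-\alpha}.\tag{6}$$

Suppose (5) holds and a set $I$ of size $t\le T$ has fewer than $t$ private edges. Let its strings have $F$ phrases in total, of which $d$ are dirty. At most $t$ phrases are not full, and fewer than $t$ end in a private edge. So at least $F-2t-d$ phrases are full, clean, and end in an edge used by another member of $I$.

Order $I$ uniformly at random. Each of these phrases is old with probability at least $1/2$. Some order therefore has at least $(F-2t-d)/2$ old phrases. By (5), its score is at least
$$N^{(F-2t-d)/2-F/2}=N^{-t-d/2}\ge(NB^\alpha)^{-t}.$$
This is the event bounded in (6). The total failure probability is at most $1/B+B^{-\alpha}\le2B^{-\delta/4}$. $\square$

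*Proof of Corollary 8.* Fix strings and destinations satisfying the conclusion of Theorem 7. The signs are still independent and uniform.

*Part 1.* Labels are signs, so the predictor $h$ may be taken multilinear. Let $I$ be a set of fewer than $T$ training indices. Then $I\cup\{m\}$ has a private edge, whose sign occurs exactly once in $f(x_m)\prod_{i\in I}f(x_i)$. This product has mean zero, so $\mathbb E[hf(x_m)]=0$. Since $|h-f(x_m)|\ge1-hf(x_m)$, the conditional expected loss is at least $1$.

*Part 2.* Identify multilinear monomials in the signs with binary vectors indexed by edges. Let $\chi_I$ be the sum modulo $2$ of the paths indexed by $I$. Whenever $|I|\le T$, its Hamming weight satisfies $|\chi_I|\ge|I|$.

For a vector $a$ with $|a|\le T/3$, define
$$\widetilde{\mathbb E}(a)=\begin{cases}\prod_{i\in I}y_i&\text{if }a=\chi_I\text{ for some }I\text{ with }|I|\le T,\\0&\text{otherwise.}\end{cases}$$
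Any such $I$ has size at most $T/3$. It is unique, because two choices would have a symmetric difference of size at most $T$ whose paths sum to zero.

Clearly $\widetilde{\mathbb E}(0)=1$. Replacing $I$ by $I\triangle\{i\}$ shows that $\widetilde{\mathbb E}(a+\chi_{\{i\}})=y_i\widetilde{\mathbb E}(a)$ whenever both sides are defined. Thus the equations are satisfied.

It remains to check positivity. On vectors of weight at most $T/6$, write $a\sim a'$ if $\widetilde{\mathbb E}(a+a')\ne0$. Taking symmetric differences shows that this is an equivalence relation. It also shows that
$$\widetilde{\mathbb E}(a+a')=\widetilde{\mathbb E}(a+\bar a)\,\widetilde{\mathbb E}(a'+\bar a)$$
whenever $a$, $a'$ and $\bar a$ lie in one class. The moment matrix $(\widetilde{\mathbb E}(a+a'))_{a,a'}$ is therefore block diagonal with positive semidefinite blocks of rank one. Hence $\widetilde{\mathbb E}$ is nonnegative on squares. $\square$
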